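\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\renewcommand{\refname}{REFERENCES}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\JE}{J_{\mathrm E}}
\newcommand{\JM}{J_{\mathrm M}}
\newcommand{\JP}{J_{\mathrm P}}
\newcommand{\rM}{r_{\mathrm M}}
\newcommand{\rP}{r_{\mathrm P}}

\begin{document}

\title{\textbf{\Large The Exact Range of Minimax Optimality of the Shiryaev-Roberts Procedure for Drift Change Detection of a Brownian Motion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
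\maketitle
\vspace{-1.5cm}

{\small\noindent\textbf{Abstract:}
Banerjee and Moustakides conjectured that a Shiryaev-Roberts procedure with a particular starting point is exactly minimax for detecting a Brownian drift when the change-point has an unknown zero-modified exponential prior. We settle this conjecture for every value $\gamma$ of the average false alarm period. For drift $\sqrt2$ it is true if and only if $\gamma\le\gamma_c$, where $\gamma_c\approx29.36$ is an explicit constant. Up to this level the procedure is the unique minimax rule, even when all priors with a nonincreasing density and an atom at zero are allowed. Above it, no deterministic starting point and threshold make the procedure minimax. We also find all starting points that give third order asymptotic optimality. They are $r\ge\rM\approx2.89$ for the exponential priors and $r\ge\rP\approx5.12$ for Pollak's criterion. The last result disproves a second conjecture of the same authors.}

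\section{INTRODUCTION}
Suppose that we observe the process
\[
d\xi_t=\sqrt2\,\ind{t\ge\tau}dt+dw_t,\qquad \xi_0=0,
\]
where $\{w_t\}$ is a Wiener process and the change-point $\tau\ge0$ is independent of it. The value $\sqrt2$ only fixes the unit of time. Let $\{\cF_t\}$ be the filtration of the observations, and let $\Pro_t,\Exp_t$ refer to the case $\tau=t\in[0,\infty]$. Given $\gamma>0$, we call a stopping time $T$ \textit{admissible} if $\Exp_\infty[T]\ge\gamma$. Since $\cF_0$ is trivial, this implies $T>0$. When $\tau$ has prior $\Pi$, the conditional detection delay is
\begin{equation}\label{eq:D}
\cD(T,\Pi)=\Exp[T-\tau\,|\,T>\tau]=\frac{\int\Exp_t[(T-t)^+]\,\Pi(dt)}{\int\Pro_\infty(T>t)\,\Pi(dt)}.
\end{equation}
We consider the supremum of \eqref{eq:D} over three nested classes of priors:
\begin{itemize}
\item $\JE(T)$, over the zero-modified exponential priors $\pi\delta_0(dt)+(1-\pi)\lambda e^{-\lambda t}dt$, with $\pi\in[0,1]$, $\lambda>0$;
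\item $\JM(T)$, over the priors that consist of a mass at $0$ and a nonincreasing density on $(0,\infty)$;
\item $\JP(T)$, over all priors for which the denominator is positive.
\end{itemize}
Thus $\JE\le\JM\le\JP$. The first criterion was introduced by \citet{BM}, who also include the limiting value $\lambda=0$; this does not affect the supremum. The last one equals $\sup_t\Exp_t[T-t\,|\,T>t]$, the criterion of \citet{Pollak}. In each case the min-max problem is to minimize the criterion over admissible $T$.

\citet{BM} proposed a Shiryaev-Roberts rule $T_*$ and reduced its optimality for $\JE$ to an inequality, which they tested numerically and conjectured for all $\gamma$. We prove that $T_*$ is optimal exactly when $\gamma$ does not exceed a critical level, and that it then minimizes $\JM$ as well (Theorems \ref{th:opt} and \ref{th:nonopt}). We then determine, for all three criteria, which starting points are optimal up to $o(1)$ as $\gamma\to\infty$ (Theorem \ref{th:asy}).

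Some notation is needed first. With $u_t=\sqrt2\,\xi_t-t$, the Shiryaev-Roberts statistic started at $r\ge0$ and its stopping time with threshold $A>r$ are
\[
R_t=e^{u_t}\Big\{r+\int_0^te^{-u_s}ds\Big\},\qquad T_{r,A}=\inf\{t\ge0:R_t\ge A\}.
\]
A superscript, as in $\Exp_\infty^r$, indicates the starting point. The generators of $R_t$ under $\Pro_\infty$ and $\Pro_0$ are, respectively,
\begin{equation}\label{eq:gen}
\cL=(x^2\partial_x+1)\partial_x,\qquad \cL_0=\partial_x(x^2\partial_x+1)=\cL+2x\partial_x.
\end{equation}
With $E_1(z)=\int_z^\infty s^{-1}e^{-s}ds$, define
\[
h(x)=e^{1/x}E_1(1/x)=\int_0^\infty\log(1+xs)e^{-s}ds,\qquad q(x)=\frac{h(x)}x,\qquad H(x)=\int_0^xq(y)dy,
\]
and put $\theta=-q'/h'$ and $\sigma=x^2\theta$. All these functions are smooth on $[0,\infty)$ and positive on $(0,\infty)$.

\begin{lemma}\label{lem:h}
We have $xh'=1-q$, $x^2q'+q=1-h$, and
\begin{equation}\label{eq:id}
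\cL h=2q-1,\qquad \cL H=1-h,\qquad \cL_0h=1,\qquad \cL_0q=-h'.
\end{equation}
The functions $q$, $h'/q$, $\theta$ are strictly decreasing, and $h$, $\sigma$, $\sigma/h$ are strictly increasing.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

For a fixed threshold $A$, write $g=h(A)-h$ and $\cS_tV(x)=\Exp^x_\infty[V(R_t)\ind{T_{x,A}>t}]$. From $\cL x=1$, $\cL_0h=1$ and the Markov property one gets the known formulas
\begin{equation}\label{eq:known}
\Exp_\infty[T_{r,A}]=A-r,\qquad \Exp_0[T_{r,A}]=g(r),\qquad \Exp_t[(T_{r,A}-t)^+]=\cS_tg(r).
\end{equation}
If $V$ is $C^1$ and piecewise $C^2$ on $[0,A]$, $a$ is real and $T=T_{r,A}$, then It\^o's formula gives
\begin{equation}\label{eq:dynkin}
e^{at}\cS_tV(r)+V(A)\Exp_\infty[e^{aT}\ind{T\le t}]=V(r)+\int_0^te^{as}\cS_s(\cL+a)V(r)\,ds.
\end{equation}

\subsection{The Saddle-Point Conjecture}
For a given $r$ let
\begin{equation}\label{eq:f}
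f(x)=f(x;r)=\big(1-h(r)\big)(x-r)-H(x)+H(r),\qquad\text{so that}\quad f(r)=0,\quad\cL f=h-h(r).
\end{equation}
The rule of \citet{BM} is $T_*=T_{r_*,r_*+\gamma}$, where $r_*=r_*(\gamma)$ solves
\begin{equation}\label{eq:rstar}
f(r_*+\gamma;r_*)=0.
\end{equation}
Set $v_*=\Exp_0[T_*]=h(r_*+\gamma)-h(r_*)$ and
\begin{equation}\label{eq:phi}
\phi(t)=\Exp_t[(T_*-t)^+]-v_*\Pro_\infty(T_*>t)=\cS_t\big(h(r_*)-h\big)(r_*).
\end{equation}
Their conjecture, which would make $T_*$ part of a saddle point with value $v_*$, is that
\begin{equation}\label{eq:conj}
\int_0^\infty e^{-\lambda t}\phi(t)dt\le0\qquad\text{for every }\lambda\ge0.
\end{equation}
In their paper this integral is denoted by $f_\lambda(r_*)$.

\section{MAIN RESULTS}
Define $r_c$ and $r_\infty$ by
\[
q(r_c)=\tfrac12,\qquad h(r_\infty)=1.
\]
Numerically $r_c\approx1.6392$ and $r_\infty\approx2.2998$. We start with the dependence of $r_*$ on $\gamma$, and with a lower bound that holds at every level.

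\begin{lemma}\label{lem:design}
The function $f(\cdot\,;r)$ has a zero in $(r,\infty)$ if and only if $0<r<r_\infty$. This zero, written $\kappa(r)r$, is unique, $f<0$ on $(r,\kappa(r)r)$, and $\kappa$ is increasing. Equation \eqref{eq:rstar} has exactly one solution, and $\gamma\mapsto r_*(\gamma)$ is an increasing bijection of $(0,\infty)$ onto $(0,r_\infty)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For every $\gamma>0$ and every admissible $T$ we have $\JE(T)\ge v_*$. Equality implies $T=T_*$ almost surely.
\end{lemma}

Both lemmas are proved in the Appendix. The inequality in Lemma \ref{lem:lower} is the half of the saddle-point property obtained by \citet{BM}. Their proof is only outlined and we need the case of equality, so we give a full argument.

The critical level is defined by
\[
r_*(\gamma_c)=r_c,\qquad\text{that is,}\qquad \frac1{\gamma_c}\int_{r_c}^{r_c+\gamma_c}q(x)dx=1-\frac{r_c}2.
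\]
Its value is $\gamma_c\approx29.36$. By Lemma \ref{lem:design}, $\gamma\le\gamma_c$ if and only if $2q(r_*)\ge1$.

\subsection{Optimality up to the Critical Level}
We will show that every partial integral of $\phi$ is nonpositive, which is stronger than \eqref{eq:conj}. Taking $V=f$ and $a=0$ in \eqref{eq:dynkin} gives
\begin{equation}\label{eq:partial}
\int_0^t\phi(s)ds=-\cS_tf(r_*).
\end{equation}
The sign of the right hand side is not evident, since $f$ is positive on $[0,r_*)$ and negative on $(r_*,r_*+\gamma)$. The following comparison principle reduces the question to an ordinary differential inequality.

\begin{lemma}\label{lem:compare}
Let $0<r<A$ and let $f$ be smooth on $[0,A]$, with $f(r)=f(A)=\cL f(r)=0$. Suppose that, for some real $a$, the function $W=(\cL+a)f$ satisfies one of the following conditions.
\begin{itemize}
\item[(a)] $W\ge0$ on $[0,A]$.
\item[(b)] $W'(r)\le0$, and there is a real $b$ such that $(\cL+b)W\ge0$ on $[0,A]$ and no nontrivial solution of $(\cL+b)y=0$ has two zeros in $[r,A]$.
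\end{itemize}
Then $\cS_tf(r)\ge0$ for all $t\ge0$.
\end{lemma}
\begin{proof}
By \eqref{eq:dynkin}, $e^{at}\cS_tf(r)=\int_0^te^{as}\cS_sW(r)ds$. It is therefore enough to show $\cS_tW(r)\ge0$, which is obvious under (a).

Assume (b). For $s\in[r,A)$ let $y_s$ solve $(\cL+b)y_s=0$ with $y_s(s)=0$ and $y_s'(s)=1$. Then $y_s>0$ on $(s,A]$. Define $V=W$ on $[0,r]$ and $V=W'(r)y_r$ on $[r,A]$. Because $W(r)=0$, the function $V$ is $C^1$ and piecewise $C^2$. It satisfies $V(r)=0$, $V(A)\le0$ and $(\cL+b)V\ge0$, so \eqref{eq:dynkin} gives $\cS_tV(r)\ge0$. Variation of constants yields
\[
W(x)-V(x)=\int_r^xy_s(x)\,\frac{(\cL+b)W(s)}{s^2}\,ds\ge0,\qquad r\le x\le A.
\]
Hence $\cS_tW(r)\ge\cS_tV(r)\ge0$.
\end{proof}

\begin{lemma}\label{lem:key}
If $0<r\le r_c$ and $A=\kappa(r)r$, the function $f$ in \eqref{eq:f} satisfies the hypotheses of Lemma \ref{lem:compare}.
\end{lemma}
\begin{proof}
The constants $a$ and $b$ are constructed in the Appendix.
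\end{proof}

\begin{theorem}\label{th:opt}
Let $0<\gamma\le\gamma_c$. Then \eqref{eq:conj} holds and
\[
\JE(T_*)=\JM(T_*)=h(r_*+\gamma)-h(r_*).
\]
Among admissible stopping times, $T_*$ is the unique minimizer of $\JE$ and the unique minimizer of $\JM$.
\end{theorem}
\begin{proof}
By \eqref{eq:partial} and the last two lemmas, $\int_0^t\phi(s)ds\le0$ for all $t$. Letting $t\to\infty$ gives \eqref{eq:conj} for $\lambda=0$. A nonincreasing density is, almost everywhere, a positive mixture of indicators of intervals $(0,t)$. Also $\phi(0)=0$. Therefore $\int\phi\,d\Pi\le0$, that is $\cD(T_*,\Pi)\le v_*$, for every prior in the definition of $\JM$. This includes \eqref{eq:conj} for $\lambda>0$. By Lemma \ref{lem:lower}, every admissible $T$ satisfies
\[
\JE(T_*)\le\JM(T_*)\le v_*\le\JE(T)\le\JM(T),
\]
and the third inequality is strict unless $T=T_*$.
\end{proof}

\subsection{Loss of Optimality above the Critical Level}
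Failure of \eqref{eq:conj} would only exclude one particular saddle point. To exclude optimality itself we need the following necessary condition.

\begin{lemma}\label{lem:nec}
If $T_{r,A}$ minimizes $\JE$ among admissible stopping times, then $r=r_*(A-r)$ and $\JE(T_{r,A})=\Exp_0[T_{r,A}]$.
\end{lemma}
\begin{proof}
The Appendix gives a proof by perturbation of the statistic at a fixed time.
\end{proof}

\begin{theorem}\label{th:nonopt}
Let $\gamma>\gamma_c$. Then \eqref{eq:conj} fails for all sufficiently large $\lambda$. Moreover, no rule $T_{r,A}$ with $0\le r<A$ minimizes $\JE$ among admissible stopping times.
\end{theorem}
\begin{proof}
Apply \eqref{eq:dynkin} with $a=0$ and $V=h(r_*)-h$. Since $\cL V=1-2q$ and $\Pro_\infty(T_*\le t)=o(t)$, we obtain $\phi(t)=(1-2q(r_*))t+o(t)$ as $t\downarrow0$. The function $\phi$ is bounded, so
\begin{equation}\label{eq:limit}
\lim_{\lambda\to\infty}\lambda^2\int_0^\infty e^{-\lambda t}\phi(t)dt=1-2q(r_*).
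\end{equation}
The limit is positive when $\gamma>\gamma_c$. This proves the first claim, and shows that $\JE(T_*)>\Exp_0[T_*]$ at every level above $\gamma_c$.

Suppose that $T_{r,A}$ is an admissible minimizer. By Lemma \ref{lem:nec} it is the rule $T_*$ for the level $A-r\ge\gamma>\gamma_c$, and it satisfies $\JE(T_{r,A})=\Exp_0[T_{r,A}]$. This is a contradiction.
\end{proof}

\subsection{Asymptotically Optimal Starting Points}
Since exact optimality is impossible for large $\gamma$, we ask when the loss vanishes as $\gamma\to\infty$. This property is called third order optimality. Let $K_\nu$ be the modified Bessel function of the second kind, and define $\rM$ and $\rP$ by
\begin{equation}\label{eq:rMrP}
H(\rM)=\frac{\pi^2}6,\qquad (\rP-1)K_0\Big(\frac1{2\rP}\Big)=K_1\Big(\frac1{2\rP}\Big).
\end{equation}
Numerically $\rM\approx2.892$ and $\rP\approx5.120$. These constants govern the sign of
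\[
U(t,r)=1-\Exp_\infty^r[h(R_t)]\qquad\text{and}\qquad I(t,r)=\int_0^tU(s,r)ds.
\]

\begin{lemma}\label{lem:free}
Each equation in \eqref{eq:rMrP} has a unique positive root, and the following hold.
\begin{itemize}
\item[(i)] $U(t,r)\le0$ for all $t$ if and only if $r\ge\rP$.
\item[(ii)] $I(t,r)\to\pi^2/6-H(r)$ as $t\to\infty$, and $I(t,r)\le0$ for all $t$ if and only if $r\ge\rM$. Also $r_\infty<\rM$.
\item[(iii)] For each $\epsilon>0$ there are $t_0,A_0$ such that $\cS_t(1-h)\le\epsilon\,\cS_t1$ on $[0,A)$ whenever $t\ge t_0$ and $A\ge A_0$.
\end{itemize}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{th:asy}
Let $r_\gamma\to r\in[0,\infty)$ as $\gamma\to\infty$, and let $T_\gamma=T_{r_\gamma,r_\gamma+\gamma}$. Consider the loss
\[
J(T_\gamma)-\inf\{J(T):\Exp_\infty[T]\ge\gamma\}.
\]
For $J=\JE$ and for $J=\JM$ it tends to zero if and only if $r\ge\rM$. For $J=\JP$ it tends to zero if and only if $r\ge\rP$. In the remaining cases its lower limit is positive. In particular, neither $T_*$ nor the rule started at $r_\infty$ is third order optimal for any of the three criteria.
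\end{theorem}
\begin{proof}
Put $A=r_\gamma+\gamma$, $U_\gamma(t)=\cS_t(1-h)(r_\gamma)$ and $G_\gamma(t)=\Pro_\infty(T_\gamma>t)$. By \eqref{eq:known},
\begin{equation}\label{eq:Dasy}
\cD(T_\gamma,\Pi)=h(A)-1+\frac{\int U_\gamma\,d\Pi}{\int G_\gamma\,d\Pi}.
\end{equation}
We have $h(r_*)\to1$ and $h'(x)\le1/x$. Lemma \ref{lem:lower} therefore shows that all three infima are at least $h(A)-1+o(1)$.

Next, $\Exp_\infty[R_t]=r_\gamma+t$, $\Pro_\infty(T_\gamma\le t)\le(r_\gamma+t)/A$, $h'\le1$ and $h(x)\le\log(1+x)\le\sqrt x$. With the Cauchy-Schwarz inequality, these bounds give $G_\gamma\to1$ and $U_\gamma\to U(\cdot,r)$ uniformly on bounded intervals. They also give $|U_\gamma(t)|\le1+\sqrt{r_\gamma+t}$. Fix $\epsilon>0$ and take $t_0$ from Lemma \ref{lem:free}(iii). For all large $\gamma$ we then have
\begin{equation}\label{eq:envelope}
U_\gamma(t)-\epsilon G_\gamma(t)\le U(t,r)\ind{t\le t_0}\qquad\text{for all }t\ge0.
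\end{equation}

If $r\ge\rP$, the right hand side is nonpositive, so $\JP(T_\gamma)\le h(A)-1+\epsilon$. If $r\ge\rM$, its integral over every interval $(0,t)$ is nonpositive, and hence so is its value at $0$. This gives $\JM(T_\gamma)\le h(A)-1+\epsilon$. Sufficiency follows. The choice $r_\gamma=\rP$ also shows that all three infima equal $h(\gamma)-1+o(1)$.

For the converse, fix a prior $\Pi$ with finite mean. The ratio in \eqref{eq:Dasy} tends to $\int U(t,r)\Pi(dt)$ by dominated convergence. If $r<\rP$, this limit is positive for a suitable point mass. If $r<\rM$, it is positive for an exponential prior with small $\lambda$, because
\[
\int_0^\infty e^{-\lambda t}U(t,r)dt=\lambda\int_0^\infty e^{-\lambda t}I(t,r)dt\longrightarrow\frac{\pi^2}6-H(r)>0\qquad(\lambda\downarrow0).
\]
The final assertion follows from $r_*\to r_\infty$ and $r_\infty<\rM\le\rP$, where the last inequality is a consequence of Lemma \ref{lem:free}(i) and (ii).
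\end{proof}

\section{EXAMPLES}
The table lists the starting point, the value $v_*$ and the limit \eqref{eq:limit} at four levels. These rounded numbers are illustrations and are not used in any proof.
\begin{center}
\begin{tabular}{c|cccc}
$\gamma$&$r_*$&$v_*$&$1-2q(r_*)$&$T_*$ minimizes $\JE$\\\hline
$5$&$1.071$&$1.008$&$-0.166$&yes\\
$20$&$1.524$&$1.875$&$-0.028$&yes\\
$\gamma_c$&$1.639$&$2.164$&$0$&yes\\
$100$&$1.939$&$3.19$&$0.065$&no
\end{tabular}
\end{center}
The first two rows are the cases plotted by \citet{BM}. Both lie below $\gamma_c$, so Theorem \ref{th:opt} proves the sign seen in their figures. In the last row, a change shortly after time $0$ is harder to detect than a change at time $0$, and an exponential prior with a large rate exploits this.

For a general drift $\mu$ the unit of time is $2/\mu^2$. The range of exact optimality is then $\gamma\le2\gamma_c/\mu^2\approx58.7/\mu^2$. For $\mu=0.1$, for instance, it covers false alarm periods up to about $5870$.

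\section{DISCUSSION}
The procedure with $r=0$ goes back to \citet{Shiryaev}. Its optimality for the improper uniform prior, and the formulas \eqref{eq:known}, are treated by \citet{FS}. Deterministic starting points were proposed by \citet{MPT}. The lower bound that combines an atom at zero with a uniform prior is due, in discrete time, to \citet{PT}, who used it to prove exact optimality for Pollak's criterion in a special model with small $\gamma$. The criterion $\JE$, the rule $T_*$, the function $f$ and the reduction to \eqref{eq:conj} all come from \citet{BM}. We know of no earlier proof of \eqref{eq:conj} for any $\gamma$, and of no earlier counterexample.

For Pollak's criterion in the Brownian model, \citet{BFS} proved second order optimality of the rule with a random, quasi-stationary start. \citet{Polunchenko} raised this to third order, which identifies the asymptotic value $h(\gamma)-1+o(1)$ for randomized rules. In discrete time, \citet[Theorem 3.4]{TPP} proved third order optimality for a deterministic start under the hypothesis that the worst change-point is at infinity. They suggested the start that makes the delays at zero and at infinity asymptotically equal. In our model this is $r_\infty$, and its third order optimality is the second conjecture of \citet[Section 4]{BM}. Theorem \ref{th:asy} needs no hypothesis on the worst change-point. It shows that $r_\infty$ is too small and that the smallest valid choice is $\rP$.

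We have not identified the exact minimizer of $\JE$ for $\gamma>\gamma_c$. In that range we have shown that it cannot be a rule $T_{r,A}$, and that the start $\rM$ loses only $o(1)$. The proof of Lemma \ref{lem:nec} leads to a likelihood ratio statistic weighted by Lagrange multipliers. Statistics of this kind also appear in the work of \citet{Tajer} on Pollak's problem in discrete time.

\section{APPENDIX}

\noindent\textbf{Proof of Lemma \ref{lem:h}:}
Differentiation and integration by parts give
\[
q(x)=\int_0^\infty\frac{e^{-s}}{1+xs}ds,\qquad h'(x)=\int_0^\infty\frac{se^{-s}}{1+xs}ds,\qquad -q'(x)=\int_0^\infty\frac{s(s-1)e^{-s}}{1+xs}ds.
\]
Thus $q$ decreases from $1$ to $0$, $h$ increases, and $xh'=1-q$. Hence $x^2q'=xh'-h=1-q-h$ and $x^2h'+h=x$. These relations and their derivatives give \eqref{eq:id}.

The quantities $h'/q$ and $1+\theta$ are the means of the densities proportional to $e^{-s}/(1+xs)$ and $se^{-s}/(1+xs)$. For $x<x'$ the likelihood ratio $(1+xs)/(1+x's)$ is strictly decreasing in $s$, so both means are strictly decreasing in $x$. The remaining claims follow from $\sigma=x(q/h'-1)$ and $\sigma/h=(q/h'-1)/q$.\qed

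\medskip
\noindent\textbf{Proof of Lemma \ref{lem:design}:}
The function $f$ is strictly convex, with $f(r)=0$, $f'(r)=r^2q'(r)$ and $f'(\infty)=1-h(r)$. This proves the claims about its zero and its sign. The zero is simple, so $\kappa$ is continuous. The equation $f(\kappa r)=0$ says that the average over $y\in[1,\kappa]$ of
\[
\frac{1-q(ry)}{h(r)}=y\cdot\frac{h'(ry)}{q(ry)}\cdot\frac{q(ry)}{q(r)}
\]
equals $1$. The left hand side is strictly increasing in $y$. The right hand side is strictly decreasing in $r$, because $h'/q$ and $xq'/q=h'/q-1$ are decreasing. Therefore $\kappa$ is increasing.

It follows that $\gamma=r(\kappa(r)-1)$ is continuous and strictly increasing in $r$, and tends to $0$ as $r\downarrow0$. As $r\uparrow r_\infty$, the average of $q$ over $[r,\kappa r]$ equals $1-h(r)\to0$, which forces $\gamma\to\infty$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:lower}:}
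Write $r=r_*$ and $A=r+\gamma$, and start $R_t$ at $r$. The function
\[
\Phi(x)=\int_0^xh(y)dy=xh(x)-x+H(x)
\]
is strictly convex, grows faster than linearly, and satisfies $\cL\Phi=x$. Let $S$ be a stopping time, possibly depending on an independent random variable, and put $S_n=S\wedge T_{r,n}$. It\^o's formula gives
\begin{equation}\label{eq:local}
\Exp_\infty[R_{S_n}]=r+\Exp_\infty[S_n],\qquad \Exp_\infty[\Phi(R_{S_n})]=\Phi(r)+\Exp_\infty\int_0^{S_n}R_tdt.
\end{equation}
By Jensen's inequality and monotone convergence,
\begin{equation}\label{eq:jensen}
\Phi(r+\Exp_\infty[S])\le\Phi(r)+\Exp_\infty\int_0^SR_tdt.
\end{equation}

Assume $v=\JE(T)<\infty$, and let $M_\lambda=\Exp_\infty\int_0^Te^{-\lambda t}dt$. A change of measure gives $\Exp_t[(T-t)^+]=\Exp_\infty\int_t^\infty e^{u_s-u_t}\ind{T>s}ds$. By Fubini's theorem, for $\lambda>0$,
\begin{equation}\label{eq:disc}
\Exp_\infty\int_0^Te^{-\lambda t}R_tdt\le r\Exp_0[T]+\int_0^\infty e^{-\lambda t}\Exp_t[(T-t)^+]dt\le v(r+M_\lambda).
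\end{equation}
Apply \eqref{eq:jensen} to the minimum of $T$ and an independent exponential time of rate $\lambda$. We get $\Phi(r+M_\lambda)\le\Phi(r)+v(r+M_\lambda)$, so $M_\lambda$ is bounded. Letting $\lambda\downarrow0$ shows that $m=r+\Exp_\infty[T]$ is finite and, by \eqref{eq:disc}, that $\Exp_\infty\int_0^TR_tdt\le vm$.

Now take $S=T$ in \eqref{eq:local}. The variables $R_{S_n}$ are uniformly integrable, so $\Exp_\infty[R_T]=m$. Jensen's inequality and Fatou's lemma give
\[
\Phi(m)\le\Exp_\infty[\Phi(R_T)]\le\Phi(r)+vm.
\]
By \eqref{eq:rstar}, the function $\Phi(x)-\Phi(r)-v_*x$ vanishes at $x=A$. Its derivative $h(x)-v_*$ is positive for $x\ge A$. Since $m\ge A$, we conclude that $v\ge v_*$.

If $v=v_*$, then $m=A$, and strict convexity forces $R_T=A$ almost surely. Thus $T\ge T_*$. The two stopping times have the same finite mean, so they coincide.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:key}:}
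Put $c=h(r)$ and $\beta=1-c>0$. In this proof $\theta$ and $\sigma$ stand for their values at $r$. For $W=(\cL+a)f=h-c+af$ we have $W(r)=0$ and
\begin{equation}\label{eq:Wprime}
f'(r)=-\sigma h'(r),\qquad W'(r)=(1-a\sigma)h'(r).
\end{equation}

\smallskip
\noindent\textit{Step 1: A sign test.} Let $N,D$ be polynomials with $D>0$ on $[0,\infty)$, and set
\[
\Delta=D\{D-(1+x)N\}-x^2(N'D-ND').
\]
Suppose that $N-Dq$ vanishes at $r$, that $\Delta$ has at most one positive zero, and that $\Delta<0$ for large $x$. We claim that $N-Dq$ is negative on $(0,r)$ and positive on $(r,\infty)$. Indeed, $x^2q'+(1+x)q=1$ implies
\[
\Big\{xe^{-1/x}\Big(q-\frac ND\Big)\Big\}'=\frac{e^{-1/x}}{xD^2}\,\Delta.
\]
The function in braces vanishes at $0$ and at $r$. So $\Delta$ must change sign in $(0,r)$, necessarily from positive to negative, and the claim follows.

\smallskip
\noindent\textit{Step 2: The case $\sigma\le c$.} Take $a=1/\sigma$, so that $W'(r)=0$ and $ac\ge1$. We have $xW'=N-Dq$ with $N=1+a\beta x$ and $D=1+ax$. Here
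\[
\Delta=x\{(ac-1)+a(ac+2c-2)x-a^2\beta x^2\}.
\]
The quadratic is strictly concave and nonnegative at $0$, so it has at most one positive zero. By Step 1, $W$ attains its minimum at $r$. Thus condition (a) holds.

\smallskip
\noindent\textit{Step 3: Bounds in the case $\sigma>c$.} We need a few values of our functions. Let $\ell=-\log z-\gamma_{\mathrm e}$, where $\gamma_{\mathrm e}$ is Euler's constant, and let $d_n=\sum_{j=1}^n1/j$. The series for $E_1$ \citep[Chapter 5]{AS} and termwise integration give
\[
h(1/z)=\sum_{n\ge0}\frac{z^n}{n!}(\ell+d_n),\qquad H(1/z)=\frac{\pi^2}4+\frac{\ell^2}2-\sum_{n\ge1}\frac{z^n}{n\,n!}\Big(\ell+d_n+\frac1n\Big).
\]
The constant $\pi^2/4$ cancels in $f$. At $x=1/z$ we also have $q=zh$, $\theta(x)=q/(1-q)-z$ and $\sigma(x)=\theta(x)/z^2$. In the following table the entries are rounded, and the terms with $n>10$ contribute less than $10^{-7}$ to each series.
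\begin{center}
\begin{tabular}{c|cccc|cccc}
$z=1/x$&$h(x)$&$q(x)$&$\theta(x)$&$\sigma(x)$&$\bar\kappa$&$H(x)$&$H(\bar\kappa x)$&$f(\bar\kappa x;x)$\\\hline
$0.80$&$0.6912$&$0.55300$&$0.4371$&$0.6830$&&&&\\
$0.70$&$0.7527$&$0.52687$&$0.4136$&$0.8441$&$12$&$0.9850$&$4.7786$&$0.093$\\
$0.65$&$0.7883$&$0.51238$&$0.4008$&$0.9486$&$15$&$1.0421$&$5.5485$&$0.054$\\
$0.61$&$0.8196$&$0.49998$&$0.3899$&$1.0479$&$19$&$1.0932$&$6.4042$&$0.011$
\end{tabular}
\end{center}
The last column is positive, so $\kappa(x)<\bar\kappa$ in each of the last three rows. Every bound below follows from this table and the monotonicity in Lemmas \ref{lem:h} and \ref{lem:design}.

From now on $z=1/r$. Since $\sigma>c$ and $q(r)\ge\frac12$, we have $0.61<z<0.8$. Consequently
\begin{equation}\label{eq:bounds}
0.69<c<0.82,\qquad \tfrac38<\theta<0.44,\qquad 0<\sigma-c<0.3.
\end{equation}
For the last bound, treat $z\ge0.7$ and $z\le0.7$ separately. Define
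\[
p=\frac{3/2-2\theta}{\sigma-c}>2.06,\qquad s=2\theta+p\sigma=pc+\frac32.
\]
We will verify condition (b) with $a$ and $b$ the roots of $X^2-sX+p$.

\smallskip
\noindent\textit{Step 4: The differential inequality.} Let
\[
Z=(\cL^2+s\cL+p)f=2q-1+s(h-c)+pf.
\]
Then $Z(r)=2q(r)-1\ge0$ and $Z'(r)=(s-2\theta-p\sigma)h'(r)=0$. Furthermore $x^2Z'=N-Dq$, with
\[
N=2+sx+p\beta x^2,\qquad D=2+(2+s)x+px^2.
\]
Using $s=pc+\frac32$ we find
\[
D-(1+x)N=-x^2(\tfrac32+p\beta x),\qquad N'D-ND'=-4-4pcx+\{p\beta(2+s)-sp\}x^2.
\]
Hence $\Delta=x^2C(x)$, where
\[
C(x)=1-\big\{\tfrac{21}4-p(\tfrac92c-2)\big\}x+\big\{p^2c(2c-1)-7p\beta\big\}x^2-p^2\beta x^3.
\]
Counted with multiplicity, $C$ has one or three positive zeros. If it had three, say $x_1,x_2,x_3$, then \eqref{eq:bounds} would give
\[
\sum x_i<\frac{c(2c-1)}{1-c}<3,\qquad \sum\frac1{x_i}=\frac{21}4-p\Big(\frac92c-2\Big)<3.
\]
This contradicts $(\sum x_i)(\sum1/x_i)\ge9$. Step 1 therefore applies, and $Z\ge Z(r)\ge0$ everywhere.

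\smallskip
\noindent\textit{Step 5: Location of the roots.} Choose $b_0$ according to the range of $z$ as shown below, and put $k=\frac43b_0-1\in[0,1]$ and $\delta=1/(2b_0)$. The last three columns follow from Step 3; note that $(A-\delta)/(r-\delta)=(\kappa(r)-\delta z)/(1-\delta z)$ increases with $\kappa(r)$ and with $z$.
\begin{center}
\begin{tabular}{c|cc|ccc}
range of $z$&$b_0$&$k$&$(1-k)\sigma+kc$&$\kappa(r)$&$(A-\delta)/(r-\delta)$\\\hline
$[0.70,0.80)$&$3/2$&$1$&$>0.69$&$<12$&$<16$\\
$[0.65,0.70)$&$4/3$&$7/9$&$>0.77$&$<15$&$<20$\\
$(0.61,0.65)$&$7/6$&$5/9$&$>0.859$&$<19$&$<26$
\end{tabular}
\end{center}
In each row $1/b_0<(1-k)\sigma+kc\le\sigma$. Since $\frac34<2\theta<b_0\le\frac32$, we have $(b_0-2\theta)/(\frac32-2\theta)\le k$. Thus
\[
b_0^2-sb_0+p=pb_0\Big\{\frac{b_0-2\theta}{3/2-2\theta}(\sigma-c)-\sigma+\frac1{b_0}\Big\}<0.
\]
The roots are therefore real, and we label them so that $b<b_0<a$. Then $(\cL+b)W=Z\ge0$. Also $a\sigma>1$, so $W'(r)<0$ by \eqref{eq:Wprime}.

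\smallskip
\noindent\textit{Step 6: Zeros of solutions.} The substitution $y=e^{1/(2x)}Y$ turns $(\cL+b)y=0$ into
\[
Y''+\Big(\frac b{x^2}+\frac1{x^3}-\frac1{4x^4}\Big)Y=0.
\]
For $x\ge r>\delta$ the coefficient is at most $b_0x^{-2}(1+2\delta/x)\le b_0(x-\delta)^{-2}$. The equation with coefficient $b_0(x-\delta)^{-2}$ has the solutions $\sqrt{x-\delta}\,\sin\{\sqrt{b_0-1/4}\,\log(x-\delta)+\text{const}\}$. By Sturm's comparison theorem, two zeros of $y$ in $[r,A]$ would imply
\[
\sqrt{b_0-\tfrac14}\;\log\frac{A-\delta}{r-\delta}\ge\pi.
\]
However $\sqrt{5/4}\,\log16$, $\sqrt{13/12}\,\log20$ and $\sqrt{11/12}\,\log26$ are all smaller than $3.12$. Hence condition (b) holds.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:nec}:}
Let $T=T_{r,A}$ and $v=\JE(T)$. For a stopping time $S>0$ with $\Exp_\infty[S]<\infty$, put
\[
\Lambda_S(\lambda)=(1+\lambda)\int_0^\infty e^{-\lambda t}\big\{\Exp_t[(S-t)^+]-v\Pro_\infty(S>t)\big\}dt,\qquad \Lambda_S(\infty)=\Exp_0[S]-v.
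\]
We have $(1+\lambda)\int_0^\infty e^{-\lambda t}\Pro_\infty(S>t)dt\le1+\Exp_\infty[S]$. Therefore $\sup_{[0,\infty]}\Lambda_S<0$ implies $\JE(S)<v$. By \eqref{eq:known}, $\Lambda_T$ is continuous on $[0,\infty]$, and it is nonpositive. Its zero set $\Gamma$ is thus compact and nonempty.

\smallskip
\noindent\textit{Step 1: Perturbation.} Consider the linear space of bounded $\cF_1$-measurable variables $\eta$ that vanish outside $\{T>1,\ R_1\in B\}$ for some compact $B\subset(0,A)$. For small $\epsilon>0$, define $T^\epsilon$ by moving the statistic at time $1$ from $R_1$ to $R_1+\epsilon\eta$ and continuing with the same dynamics and threshold. Then $\Exp_\infty[T^\epsilon]=\Exp_\infty[T]-\epsilon\Exp_\infty[\eta]$. Let
\[
X_\lambda=(1+\lambda)\int_0^1e^{-\lambda t}e^{u_1-u_t}dt,\qquad k_\lambda=(1+\lambda)e^{-\lambda}\int_0^\infty e^{-\lambda t}\cS_t(g-v)dt,
\]
with $X_\infty=e^{u_1}$ and $k_\infty=0$. We separate change-points before and after time $1$. A change of measure and the Markov property then give
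\[
\Lambda_{T^\epsilon}(\lambda)-\Lambda_T(\lambda)=\Exp_\infty\big[X_\lambda\{g(R_1+\epsilon\eta)-g(R_1)\}+k_\lambda(R_1+\epsilon\eta)-k_\lambda(R_1);\ T>1\big].
\]
The map $\lambda\mapsto X_\lambda$ is continuous from $[0,\infty]$ to $L^1(\Pro_\infty)$. The functions $k_\lambda$ and
\[
\cL k_\lambda=\lambda k_\lambda-(1+\lambda)e^{-\lambda}(g-v)
\]
are continuous in $\lambda\in[0,\infty]$ for the supremum norm. Hence $\lambda\mapsto k_\lambda$ is continuous in the $C^2$ norm on each compact subinterval of $(0,A)$. It follows that, uniformly in $\lambda$,
\[
\Lambda_{T^\epsilon}(\lambda)=\Lambda_T(\lambda)+\epsilon\,\Exp_\infty[\eta Y_\lambda]+O(\epsilon^2),\qquad Y_\lambda=X_\lambda g'(R_1)+k_\lambda'(R_1),
\]
and that $\Exp_\infty[\eta Y_\lambda]$ is continuous in $\lambda$.

\smallskip
\noindent\textit{Step 2: Multipliers.} No $\eta$ can satisfy both $\Exp_\infty[\eta]<0$ and $\Exp_\infty[\eta Y_\lambda]<0$ for all $\lambda\in\Gamma$. Otherwise, for small $\epsilon$, the rule $T^\epsilon$ would be admissible and, by compactness, would have $\sup\Lambda_{T^\epsilon}<0$. So the pairs $(\Exp_\infty[\eta Y_\cdot],\Exp_\infty[\eta])$ form a subspace of $C(\Gamma)\times\mathbb R$ that misses the open negative cone. By the Hahn-Banach theorem there are a finite measure $\nu\ge0$ on $\Gamma$ and a number $\alpha\ge0$, not both zero, with
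\[
\int Y_\lambda\,\nu(d\lambda)+\alpha=0\qquad\text{almost surely on }\{T>1\}.
\]
In particular $\nu\ne0$. Put $\rho=\nu(\{\infty\})$ and $m(t)=\int_{[0,\infty)}(1+\lambda)e^{-\lambda t}\nu(d\lambda)$. The function $m$ is continuous and integrable on $(0,1]$. Since $g'<0$, there is $\Theta\in C^1(0,A)$ such that
\begin{equation}\label{eq:path}
e^{u_1}\Big\{\rho+\int_0^1m(t)e^{-u_t}dt\Big\}=\Theta(R_1)\qquad\text{almost surely on }\{T>1\}.
\end{equation}

\smallskip
\noindent\textit{Step 3: Identification of $\nu$.} Regard $\{T>1\}$ as a set of continuous paths $u$ on $[0,1]$ with $u_0=0$. It is open and nonempty, both sides of \eqref{eq:path} are continuous on it, and the law of $u$ has full support. So \eqref{eq:path} holds at every path in this set. Fix one such path, put $a=\Theta'(R_1)$, and differentiate \eqref{eq:path} in the direction $t\mapsto\int_0^t\zeta(s)ds$, with $\zeta$ continuous. The result is
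\[
\int_0^1\zeta(t)\Big\{\rho-ar+\int_0^t\big(m(s)-a\big)e^{-u_s}ds\Big\}dt=0.
\]
As $\zeta$ is arbitrary, $\rho=ar$ and $m\equiv a$ on $(0,1)$. But $m$ is strictly decreasing if $\nu$ charges $(0,\infty)$. Therefore $\nu=a(\delta_0+r\delta_\infty)$, with $a>0$.

Thus $0\in\Gamma$, which means $\Exp_\infty\int_0^T(g(R_t)-v)dt=0$. If $r=0$ this is impossible, because $v\ge\Exp_0[T]=g(0)>g(R_t)$ for $0<t<T$. So $r>0$ and $\infty\in\Gamma$, that is, $v=g(r)=\Exp_0[T]$. Finally, by \eqref{eq:f},
\[
f(A;r)=\Exp_\infty\int_0^T\big(h(R_t)-h(r)\big)dt=0,
\]
and so $r=r_*(A-r)$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:free}:}
We use the following form of the total positivity of one-dimensional diffusions \citep{KM}.

\smallskip
\noindent(TP) \textit{Let $f_1,f_2$ be bounded, with $f_2>0$ and $f_1/f_2$ nonincreasing. Then $\Exp^x[f_1(R_t)]/\Exp^x[f_2(R_t)]$ is nonincreasing in $x$. This holds under $\Pro_0$ or $\Pro_\infty$, with or without killing at $A$.}

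\smallskip
\noindent To see this, run independent copies $R,R'$ from $x<x'$, and consider the mean of $f_1(R_t)f_2(R_t')-f_2(R_t)f_1(R_t')$, set to zero if either copy is killed. Pairs of paths that meet contribute zero, by the strong Markov property and symmetry. The other surviving pairs have $R_t<R_t'$ and contribute a nonnegative amount.

We also use the representation $R_t=xe^{u_t}+R_t^0$, where $x$ is the starting point. By time reversal, $R_t^0$ has the law of $\int_0^te^{u_s}ds$ under both $\Pro_0$ and $\Pro_\infty$.

Let $Q(t,x)=\Exp_0^x[q(R_t)]>0$. All derivatives of $q$ are bounded, so $Q$ is smooth, its $x$-derivatives are bounded on bounded time intervals, and $\partial_tQ=\cL_0Q$. By \eqref{eq:gen}, the function $x^2\partial_xQ+Q$ solves the backward equation for $\cL$, with initial value $x^2q'+q=1-h$. It grows polynomially, as do its derivatives, so It\^o's formula identifies it with $U$. Thus
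\begin{equation}\label{eq:UQ}
U/Q=1+x^2\partial_x\log Q.
\end{equation}

\smallskip
\noindent\textit{Part (ii).} By \eqref{eq:id}, $-\partial_t\log Q=\Exp_0^x[h'(R_t)]/\Exp_0^x[q(R_t)]$. This is nonincreasing in $x$ by (TP). Hence \eqref{eq:UQ} is nondecreasing in $t$, and once $U(\cdot,r)$ is positive it stays positive. It follows that $I(\cdot,r)\le0$ everywhere if and only if its limit at infinity is nonpositive.

Since $\cL H=1-h$, we have $I(t,r)=\Exp_\infty^r[H(R_t)]-H(r)$. The function $H$ is increasing, concave and bounded by a multiple of $\sqrt x$. Therefore
\[
0\le\Exp_\infty^r[H(R_t)]-\Exp_\infty[H(R_t^0)]\le\Exp_\infty[H(re^{u_t})]=O(e^{-t/4}).
\]
Under $\Pro_\infty$, the variable $\int_0^\infty e^{u_s}ds$ has distribution function $e^{-1/x}$ \citep{Dufresne}. By monotone convergence and $\int_0^\infty z^{n-1}E_1(z)dz=(n-1)!/n$,
\[
\lim_{t\to\infty}\Exp_\infty[H(R_t^0)]=\int_0^\infty q(x)(1-e^{-1/x})dx=\int_0^\infty\frac{e^z-1}zE_1(z)dz=\sum_{n\ge1}\frac1{n^2}=\frac{\pi^2}6.
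\]
As $H$ increases from $0$ to $\infty$, the root $\rM$ is unique and the equivalence in (ii) follows. Finally $U(0,r_\infty)=0$ and $\partial_tU(0,r_\infty)=1-2q(r_\infty)>0$. So $I(t,r_\infty)>0$ for small $t$, and $r_\infty<\rM$.

\smallskip
\noindent\textit{Part (i).} For real $\omega$, the standard integral representation of $K_{i\omega}$ gives
\[
\chi_\omega(x):=\frac{e^{1/(2x)}}{\sqrt{\pi x}}K_{i\omega}\Big(\frac1{2x}\Big)=\frac1{\Gamma(\frac12+i\omega)}\int_0^\infty\{s(1+xs)\}^{i\omega-1/2}e^{-s}ds.
\]
This function is real, bounded and smooth on $[0,\infty)$, with $\chi_\omega(0)=1$. Bessel's equation becomes $\cL_0\chi_\omega=-(\frac14+\omega^2)\chi_\omega$. Put $\psi_\omega=x^2\chi_\omega'+\chi_\omega$, which is jointly continuous in $(\omega,x)$. By \eqref{eq:gen},
\[
\psi_\omega(0)=1,\qquad\psi_\omega'=-(\tfrac14+\omega^2)\chi_\omega,\qquad\cL\psi_\omega=-(\tfrac14+\omega^2)\psi_\omega.
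\]
Jensen's inequality gives $\chi_0(x)\ge(1+x/2)^{-1/2}$, so $\psi_0$ decreases strictly to $-\infty$. Moreover $\psi_0(x)$ is a positive multiple of $K_1(\frac1{2x})-(x-1)K_0(\frac1{2x})$. Hence $\rP$ is well defined and is the only zero of $\psi_0$.

The Wronskian $\Omega=x^2e^{-1/x}(q'\chi_0-q\chi_0')$ vanishes at $0$ and is $O(x^{-1/2}\log^2x)$ at infinity. Its derivative is $e^{-1/x}q\chi_0(\frac14-h'/q)$, which can change sign only from negative to positive. So $\Omega\le0$, and $q/\chi_0$ is nonincreasing. Since $\Exp_0^x[\chi_0(R_t)]=e^{-t/4}\chi_0(x)$, property (TP) shows that $Q(t,\cdot)/\chi_0$ is nonincreasing too. Now \eqref{eq:UQ} gives $U/Q\le\psi_0/\chi_0$. Thus $U(t,r)\le0$ for all $t$ when $r\ge\rP$.

Conversely, suppose that $r<\rP$ and $U(t,r)\le0$ for all $t$. Then $r>0$, because $U(0,0)=1$. By continuity there are $\omega>0$ and $\delta>0$ with $\psi_\omega\ge\delta$ on $[0,r]$. The strong Markov property at $T_{0,r}$, followed by \eqref{eq:dynkin} for $\psi_\omega$, gives
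\[
U(t,0)\le\Pro_\infty(T_{0,r}>t)\le\delta^{-1}e^{-(1/4+\omega^2)t}.
\]
On the other hand $q(x)\ge1/(1+x)$, so
\[
U(t,0)=Q(t,0)\ge\frac1{1+et}\,\Pro_0\Big(\max_{s\le t}u_s\le1\Big)=\frac1{1+et}\int_t^\infty\frac{e^{-(1-s)^2/(4s)}}{\sqrt{4\pi s^3}}ds=e^{-t/4+o(t)}.
\]
The two bounds are incompatible for large $t$.

\smallskip
\noindent\textit{Part (iii).} Under $\Pro_0$ we have $\int_0^te^{u_s}ds\to\infty$, so $U(t,0)=Q(t,0)\to0$. Choose $t_0$ with $U(t_0,0)<\epsilon$. By (TP), the ratio $\cS_{t_0}(1-h)/\cS_{t_0}1$ is largest at $x=0$, where it tends to $U(t_0,0)$ as $A\to\infty$. Hence $\cS_{t_0}(1-h)\le\epsilon\,\cS_{t_0}1$ on $[0,A)$ for all large $A$. Applying the positive operator $\cS_{t-t_0}$ completes the proof.\qed

\end{document}
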